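# Which first-price auctions survive being made discrete?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rasooly and Gavidia-Calderon (2020) found that the first-price auction with uniform values, fair tie-breaking and two or three bidders has pure equilibria on arbitrarily fine grids. We ask which other first-price auctions do. Our bidders are risk-neutral with i.i.d. private values, and values and bids share an evenly spaced grid that starts at zero. Under fair tie-breaking, every equilibrium is symmetric, and the question has a complete answer. A distribution on $[0,1]$ with a continuous, positive density on $(0,1)$ has arbitrarily fine discretisations with pure equilibria if and only if its continuous equilibrium bid is $2v/m$ for an integer $m\ge3$. Otherwise, a non-vanishing share of types must randomise. Among such densities with a positive, finite limit at zero, the two known examples are therefore the only ones. For uniform values and fair tie-breaking, we also decide existence for every number of bidders and every grid. When tied bidders lose, our answer is partial: within the same class of distributions, only power laws with rational exponents can survive. With $n\ge6$ bidders and uniform values, however, this rule guarantees pure equilibria on grids of up to roughly $n^2/2$ points, whereas the cut-off under fair tie-breaking is asymptotically about $1.59n$.

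**Keywords:** First-Price Auctions, Pure Equilibrium, Discretisation, Tie-Breaking

**JEL Codes:** C62, C72, D44

## 1 Introduction

The textbook first-price auction has an equilibrium in pure strategies. Once values and bids are counted in pennies, it may not. Yet some auctions do keep a pure equilibrium on arbitrarily fine grids. If two bidders have uniformly distributed values and the number of values is even, each can bid half her value, rounded down. Is this example representative? If not, what distinguishes the auctions that survive discretisation from those that do not?

The closest earlier work is Rasooly and Gavidia-Calderon (2020), henceforth RG, whose model we adopt. For uniform values and fair tie-breaking, they determine when symmetric pure equilibria exist with two bidders and at least eleven values. They also report, without proof, the corresponding result for three bidders. They compute asymmetric equilibria in small games and conjecture that non-existence remains common in larger ones. Their existence analysis is confined to the uniform distribution.[^1]

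Other work on discrete values and bids is mainly algorithmic (Escamocher et al., 2009; Filos-Ratsikas et al., 2024). In particular, Filos-Ratsikas et al. (2026) decide in polynomial time whether a given i.i.d. auction has an exact *symmetric* pure equilibrium. Our question concerns all equilibria along an infinite sequence of auctions. It does not arise when only the bids are discrete, since pure equilibria then exist (Chwe, 1989; Athey, 2001).

We begin by showing that, under fair tie-breaking, there are no asymmetric equilibria at all. This holds for pure and mixed strategies, any number of bidders and any full-support distribution on the grid. Results of this kind are familiar for continuous bids (Maskin and Riley, 2003; Chawla and Hartline, 2013), and we borrow the idea of comparing two bidders' incentives at a common value. The additional difficulty here is that ties occur with positive probability in equilibrium.

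We then settle the uniform case under fair tie-breaking. With four bidders, there is no pure equilibrium once there are more than ten values. With $n\ge5$ bidders, one exists exactly when the highest value is at most an explicit cut-off, which never exceeds $2n-3$. This proves RG's conjecture for this auction format.

Next, we answer our opening question. Consider a distribution on $[0,1]$ whose density is continuous and positive on $(0,1)$. Under fair tie-breaking, it survives if and only if its continuous equilibrium is linear with one of the slopes
$$\tfrac23,\ \tfrac24,\ \tfrac25,\ \tfrac26,\ \dots$$
RG's examples have the first two slopes. They are the only survivors whose density has a positive, finite limit at zero.

Finally, we consider RG's other rule, under which tied bidders lose. Here we prove a necessary condition for survival, but not a full characterisation. We also show that, with uniform values and many bidders, this rule supports pure equilibria on far larger grids than fair tie-breaking does.

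Section 2 sets out the model. Sections 3–5 treat fair tie-breaking, Section 6 treats the other rule, and Section 7 concludes.

## 2 The model

There are $n\ge2$ risk-neutral bidders, and we write $\nu=n-1$. Values and bids belong to $\mathbb X=\{0,1,\dots,x\}$, where $x\ge1$, and $S=x+1$. Values are private and drawn independently from a distribution $\pi$ with full support on $\mathbb X$. Let $\Phi(v)$ be the probability of a value strictly below $v$. The highest bidder wins and pays her bid. In the *model with ties*, one of the highest bidders is chosen uniformly at random. In the *model without ties*, only a strictly highest bid wins.

An *equilibrium* is a Bayes-Nash equilibrium, possibly mixed and possibly asymmetric. It is *pure* if no type randomises. In the model without ties, we require that nobody bids above her value. In the model with ties, we impose no refinement.[^2]

Let $\Psi_i(b)$ be the probability that bidder $i$ bids strictly below $b$. She *uses* $b$ if $\Psi_i(b+1)>\Psi_i(b)$. With value $v$ and bid $b$, she earns $(v-b)G_i(b)$, where $G_i(b)$ is her probability of winning. Without ties, $G_i(b)=\prod_{k\ne i}\Psi_k(b)$. With ties, we may break ties using independent uniform priorities $s\in[0,1]$, which gives
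$$G_i(b)=\int_0^1\prod_{k\ne i}\Psi_k(b,s)\,ds,\qquad \Psi_k(b,s)=(1-s)\Psi_k(b)+s\Psi_k(b+1).\tag{1}$$
In a symmetric profile, this equals $h(\Psi(b),\Psi(b+1))/n$, where
$$h(p,q)=n\int_0^1\big((1-s)p+sq\big)^{\nu}ds=\frac{q^n-p^n}{q-p},\qquad h(p,p)=np^{\nu}.\tag{2}$$

We will need the following standard facts (compare Lemmas 2 and 3 of RG). Proofs of all results appear in Appendix B.

**Lemma 1 (Monotonicity).** *In any equilibrium of either model, nobody bids above her value, and a higher type of a bidder never bids less than a lower type of that bidder. In the model with ties, every bid wins with positive probability and every type $v\ge1$ bids at most $v-1$.*

It follows that $\Psi_i$ determines bidder $i$'s strategy. The probability that she has value $v$ and bids $b$ is the length of
$$[\Phi(v),\Phi(v+1)]\cap[\Psi_i(b),\Psi_i(b+1)].\tag{3}$$

## 3 Asymmetric equilibria

When no symmetric pure equilibrium exists, one might hope that the bidders could round their bids in different directions. RG exhibit such an equilibrium in the model without ties. Under fair tie-breaking, it is impossible.

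**Proposition 1.** *In the model with ties, every equilibrium is symmetric.*

To see the idea, suppose that bidder $i$ has accumulated more probability on low bids than bidder $j$. Consider the bid $b$ at which $j$ first catches up, and the last bid $a<b$ that $i$ uses. There is a value at which $i$ chooses $a$ and $j$ chooses $b$. The move from $a$ to $b$ must therefore raise $j$'s chance of winning by at least as large a factor as it raises $i$'s. But $j$'s advantage comes from facing the weaker opponent, and (1) shows that this advantage is proportionally smaller at $b$ than at $a$.

As a by-product, the algorithm of Filos-Ratsikas et al. (2026) decides whether an auction in our model with ties has *any* pure equilibrium.

## 4 Uniform values

Proposition 1 lets us complete the analysis of the distribution favoured by experimenters. Put $d_p=(p+1)^n-p^n$, and define the integers
$$P=\max\{p\ge1:\ d_p\ge2d_{p-1}\},\qquad Q=\max\{p\ge1:\ (p+2)^n-p^n\ge4np^{n-1}\},$$
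$$x^*(n)=\max\{P+2,\ Q+1\}.$$

**Proposition 2.** *In the model with ties and uniform values, a pure equilibrium exists if and only if one of the following holds:*

1. *$n=2$, and $x$ is odd or $x\le8$;*
2. *$n=3$, and $x$ is not a multiple of $3$ or $x=3$;*
3. *$n=4$, and $x\le7$ or $x=9$;*
4. *$n\ge5$ and $x\le x^*(n)$.*

*Moreover, $x^*(n)\le2n-3$ for $n\ge5$, and $x^*(n)/n\to2/y\approx1.592$, where $y>0$ solves $e^y=1+2y$.*

The cut-off in the last case has a simple source. With many bidders, low types bid one less than their value. Eventually they would prefer to bid two less. The change can be postponed by pooling types in pairs on every second bid, but it cannot be completed without randomisation. The numbers $P$ and $Q$ record how long the two patterns last. Table 1 lists the first few cut-offs.

## 5 General distributions

Let $F$ be a continuous distribution function on $[0,1]$ with $F(0)=0$ and $F(1)=1$. We call $F$ *admissible* if it has a density $f$ that is continuous and positive on $(0,1)$. The continuous auction has the familiar equilibrium
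$$B(t)=t-F(t)^{-\nu}\int_0^tF(u)^{\nu}du,\qquad\text{so that}\qquad B'(t)=\nu\,(t-B(t))\frac{f(t)}{F(t)}.\tag{4}$$
On $(0,1)$, we have $0<B(t)<t$, and $B'$ is continuous and positive. By (4), $B(t)=\lambda t$ exactly when $F(t)^\nu=t^{\lambda/(1-\lambda)}$.

A *discretisation* of $F$ is a family of full-support distributions $\pi^S$ on $\{0,\dots,S-1\}$, indexed by infinitely many $S$, such that
$$S\pi^S(v)-f(v/S)\to0\quad\text{uniformly for }v/S\text{ in compact subsets of }(0,1).$$
Rounding values down to multiples of $1/S$ is one example. We say that $F$ *survives* with $n$ bidders if it has a discretisation all of whose auctions have a pure equilibrium. This is a generous definition, since both the grid sizes and the method of rounding may be chosen to help.

**Proposition 3.** *Consider the model with ties, and let $F$ be admissible. Then $F$ survives with $n$ bidders if and only if, for some integer $m\ge3$,*
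$$B(t)=\frac{2t}{m},\qquad\text{or equivalently}\qquad F(t)=t^{2/((m-2)(n-1))}.$$
*Otherwise, there is an $\eta>0$, depending only on $F$ and $n$, with the following property. Along any discretisation, for all large $S$ and in every equilibrium, the types of each bidder who randomise have total probability at least $\eta$.*

To understand the condition, suppose that $c$ types submit some bid and $c'$ types submit the next one. Moving from the first bid to the second overtakes roughly $(c+c')/2$ types of each opponent. In the continuous equilibrium, one extra unit overtakes $1/B'$ types. The marginal type must be almost indifferent, so $2/B'=c+c'$ in the limit. A continuous function that takes only integer values is constant.

**Corollary 2.** *Let $F$ be admissible, and suppose that its density has a positive, finite limit at zero. In the model with ties, $F$ survives if and only if it is uniform and $n\in\{2,3\}$.*

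Truncated normal and truncated exponential distributions, for instance, survive with no number of bidders.

## 6 The model without ties

When tied bidders lose, Proposition 1 fails, and different bidders can specialise in different bids. This freedom still cannot accommodate a curved bidding function.

**Proposition 4.** *Consider the model without ties. If an admissible $F$ survives with $n$ bidders, then $F(t)=t^\alpha$ for some rational $\alpha>0$. In particular, if its density has a positive, finite limit at zero, then $F$ is uniform.*

In the uniform case, on the other hand, asymmetry helps considerably. RG's Proposition 3 rules out symmetric pure equilibria for $n\ge3$ once $x$ exceeds roughly $n/\ln2$. Asymmetric ones last much longer.

**Proposition 5.** *In the model without ties, with uniform values and $n\ge6$ bidders, a pure equilibrium exists whenever $x\le(n-2)(n-5)/2$.*

The construction replaces randomisation with a division of roles. At a borderline value, some bidders take a higher bid and the others take a lower one. With twenty bidders, this gives a pure equilibrium for every $x\le135$. Under fair tie-breaking, there is none for any $x>37$.

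We have not determined which rational exponents survive without ties. In particular, we do not know whether the uniform distribution survives in that model with four or more bidders.

## 7 Concluding remarks

Under fair tie-breaking, an admissible distribution can keep a pure equilibrium on fine grids only if its continuous bidding function has constant slope $2/m$. The uniform auctions with two and three bidders meet this arithmetic condition, which makes them a misleading guide to other auctions.

For experimenters who use a common grid and break ties fairly, Proposition 2 lists every uniform design with a pure equilibrium. Proposition 1 shows that searching for asymmetric equilibria is unnecessary under any full-support distribution.

For theorists, the results concern purity rather than the level of bids. Indeed, our proofs use the convergence of discrete bids to their continuous counterparts. What Proposition 3 adds is that, outside the exceptional power laws, refining the grid does not make randomisation rare.

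[^1]: The January 2021 version of RG also shows that, when tied bidders lose, pure equilibria can be restored for general distributions by tailoring the set of permitted bids to the continuous equilibrium. We keep values and bids on the same evenly spaced grid.

[^2]: RG exclude weakly dominated bids. Our non-existence results hold a fortiori under that restriction. In the equilibria that establish our existence results, types $0$ and $1$ bid $0$ and every other type $v$ bids between $1$ and $v-1$, so no type makes a dominated bid.

## Appendix A: Tables

**Table 1.** The largest $x$ that admits a pure equilibrium in the model with ties and uniform values.

| $n$ | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| $x^*(n)$ | 7 | 9 | 10 | 12 | 13 | 14 |

## Appendix B: Proofs

### Proof of Lemma 1

In the model with ties, take a bidder whose lowest used bid $b^*$ is largest. Her type $0$ bids at least $b^*$ and wins with positive probability, so $b^*=0$. Thus everybody uses $0$, and every bid wins with positive probability. Type $0$ must bid $0$. Every other type can earn a positive payoff, so she bids below her value. In the model without ties, type $0$ bids $0$ by assumption, so every positive bid wins with positive probability.

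Now suppose that types $v<v'$ of bidder $i$ submit bids $b>b'$ respectively. Adding their incentive constraints gives $(v'-v)(G_i(b')-G_i(b))\ge0$. Hence $G_i(b')=G_i(b)>0$, and type $v$ strictly prefers $b'$, a contradiction. $\square$

### Proof of Proposition 1

Suppose that $\Delta=\Psi_i-\Psi_j$ is not identically zero, and label the two bidders so that its first non-zero value is positive. Since $\Delta(0)=\Delta(x+1)=0$, there is a bid $b\ge1$ such that
$$\Delta\ge0\text{ on }\{0,\dots,b\},\qquad\Delta(b)>0,\qquad\Delta(b+1)\le0.$$
Let $a$ be the largest bid below $b$ that $i$ uses. Then
$$\Psi_i(a)<\Psi_i(a+1)=\Psi_i(b),\qquad 0<\Psi_j(b)<\Psi_i(b)\le\Psi_j(b+1).$$
Apply (3) to the quantiles just below $\Psi_i(b)$. We obtain a value $v$ at which $i$ bids $a$ and $j$ bids $b$, each with positive probability. By Lemma 1, $v>b$. The two incentive constraints give
$$\frac{G_i(b)}{G_i(a)}\le\frac{v-a}{v-b}\le\frac{G_j(b)}{G_j(a)},\qquad\text{so}\qquad\frac{G_j(b)}{G_i(b)}\ge\frac{G_j(a)}{G_i(a)}.\tag{5}$$

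For any bid $e$, let $\Pi_e(s)=\prod_{k\ne i,j}\Psi_k(e,s)$, an empty product being $1$. This function is non-decreasing and is positive for $s>0$. Hence, with all integrals over $[0,1]$,
$$\int(1-s)\Pi_e\le\tfrac12\int\Pi_e\le\int s\,\Pi_e.$$
By (1),
$$G_j(e)-G_i(e)=\int\big[(1-s)\Delta(e)+s\Delta(e+1)\big]\Pi_e,\qquad G_i(e)=\int\Psi_j(e,s)\,\Pi_e.$$

At $e=b$, the difference is at most $\frac12\Delta(b)\int\Pi_b$. Also, $G_i(b)>\Psi_j(b)\int\Pi_b$, because $j$ uses $b$.

At $e=a$, we have $\Delta(a)\ge0$ and $\Delta(a+1)\ge\Delta(b)$, so the difference is at least $\frac12\Delta(b)\int\Pi_a$. Also, $G_i(a)\le\Psi_j(b)\int\Pi_a$. Therefore
$$\frac{G_j(b)}{G_i(b)}<1+\frac{\Delta(b)}{2\Psi_j(b)}\le\frac{G_j(a)}{G_i(a)},$$
contradicting (5). So all the $\Psi_i$ coincide, and by (3) so do the strategies. $\square$

### Proof of Proposition 2

By Proposition 1 and Lemma 1, a pure equilibrium is a common non-decreasing bidding function. The types who submit a used bid $b$ form a *block* $[p,q)=\{p,\dots,q-1\}$, with *size* $c=q-p$ and *margin* $\sigma=p-b$. The first block has $\sigma=0$ and $c\ge2$. All others have $\sigma\ge1$.

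Up to a common factor, the bid of block $[p,q)$ wins with probability $h(p,q)$, which we call its *weight*. An unused bid between this block's bid and the next block's has weight $h(q,q)$. If the block is last, every higher bid has that weight.

**Equilibrium conditions.** If $[p,q)$ bids exactly one more than the preceding block $[o,p)$, the constraints of types $p$ and $p-1$ are
$$(\sigma+1)h(o,p)\le\sigma h(p,q),\qquad(\sigma-1)h(p,q)\le\sigma h(o,p).\tag{A}$$
If it bids at least two more, we speak of a *jump* at $p$. Type $p$ must not gain by bidding one less, so
$$(\sigma+1)h(p,p)\le\sigma h(p,q).\tag{J}$$
In every block, the top type must not gain by bidding one more, so
$$(\sigma+c-2)h(q,q)\le(\sigma+c-1)h(p,q).\tag{T}$$

Conversely, payoffs have increasing differences in value and bid, so two checks per block suffice for equilibrium. Its lowest type must not gain from any lower bid down to the preceding block's bid. Its highest type must not gain from any higher bid up to the next block's bid, or from any higher bid if the block is last. In the absence of jumps, these checks amount to (A), together with (T) for the last block.

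Cutting off the grid at the end of a block preserves equilibrium. It leaves the weights of bids up to that block's bid unchanged, and can only lower the others.

**Three consequences.** First, (T) for the first block reads $n(c-2)\le c-1$. That block is therefore $[0,2)$, or possibly $[0,3)$ if $n=2$.

Second, convexity gives
$$2h(p,q)\le h(p,p)+h(q,q),\tag{6}$$
strictly so if $n\ge3$. At a jump, (J) and (6) give
$$\frac{h(p,q)}{\sigma+1}\le h(p,q)-h(p,p)\le h(q,q)-h(p,q).$$
Comparing this with (T), we find that $c\le3$, and that $c\le2$ if $n\ge3$. Substituting back into (J) gives $\sigma\ge2p/3$ if $n=2$, then $\sigma\ge3p^2/(6p+4)>(p-1)/2$ if $n=3$, and $\sigma\ge p^3/(3p^2+4p+2)$ if $n=4$. Thus a jump at $p$ requires
$$b\le p/2\quad\text{if }n\le3;\qquad\sigma\ge2\quad\text{if }n=4,\ p\ge5;\qquad\sigma\ge3\quad\text{if }n=4,\ p\ge8.\tag{7}$$

Third,
$$\text{if }n\ge3,\ \sigma=1\text{ and }p\le2\nu,\text{ then }c\le2.\tag{8}$$
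Indeed, if $c\ge3$, then (T) and (6) give $(q/p)^\nu\le3$. But $(q/p)^\nu\ge(1+\frac3{2\nu})^\nu\ge(7/4)^2>3$.

**Case $n=2$.** Here $h(p,q)=p+q$. Suppose that the first $b\ge1$ blocks have size two and bid $0,\dots,b-1$. By (7), the next block bids $b$. Conditions (A) and (T) become
$$2b-2\le bc,\qquad(b-1)c\le2b,\qquad(b+c-3)c\le4b.$$
The solutions are $c=2$, $c=1$ with $b\le2$, and $c=3$ with $b\le3$.

The first block of odd size must be the last block. To see this, let $b$ be its bid and suppose that it has a successor of size $c'$. By (7), the successor bids $b+1$.

- If $c=3$ (where we allow $b=0$), then (A) requires $(b+1)(4b+7)\le(b+2)(4b+3)$, which is false.
- If $c=1$, then (A) requires $bc'\ge3b+1$, so $c'\ge4$. This violates (T), which reads $(b+c'-3)c'\le4b+2$.

So a pure equilibrium exists exactly when $S$ is even or $S\in\{3,5,7,9\}$.

**Case $n=3$.** Consider the pattern in which $[3j,3j+2)$ bids $2j$ and $[3j+2,3j+3)$ bids $2j+1$. Suppose that it is followed below $p$. By (7), there is no jump at $p$. Writing $D=h(p,q)-h(o,p)$, condition (A) becomes
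$$(\sigma-1)D\le h(o,p)\le\sigma D.$$

If $p=3j$ with $j\ge1$, then $\sigma=j$, $h(o,p)=27j^2-9j+1$ and $D=9j(c+1)+c^2-1$. Condition (A) holds for $c=2$ and fails for $c=1$. It also fails for $c\ge3$ when $j\ge3$, and for $c\ge4$ when $j=2$. The case $j=2$, $c=3$ violates (T), since $729>684$. The case $j=1$, $c\ge3$ violates (8).

If $p=3j+2$, then $\sigma=j+1$ and $h(o,p)=27j^2+18j+4$. For $c=1$, we have $D=27j+15$, and (A) holds. For $c\ge2$, we have $D\ge36j+24$, and (A) fails unless $j=0$.

By (8), the only possible departure from the pattern is therefore the block $[2,4)$. It satisfies (A) and (T). It must be last, since a successor would have $\sigma=2$ by (7), whereas $h(4,5)=61>56=2h(2,4)$. So a pure equilibrium exists exactly when $S\equiv0,2\pmod3$ or $S=4$.

**Singles and doubles.** For $n\ge4$, call a block of margin one a *single* if its size is one and a *double* if its size is two. Their weights are $d_p$ and $(d_p+d_{p+1})/2$. The ratio
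$$r_p=\frac{d_p}{d_{p-1}}=\frac{h(1,1+1/p)}{h(1-1/p,1)}$$
decreases in $p$, so $r_p\ge2$ exactly when $p\le P$. Similarly, $h(p,p+2)\ge2h(p,p)$ exactly when $p\le Q$.

The successor of $[0,2)$ or of a single has margin one. By (A), a single that follows a single starts at some $p\le P$. The successor of a double $[p,p+2)$ either jumps and has margin one, or has margin two. In the latter case, (A) requires
$$d_{p+2}\le d_p+d_{p+1}.\tag{9}$$

**Case $n=4$.** We have
$$(d_2,\dots,d_{10})=(65,175,369,671,1105,1695,2465,3439,4641),$$
so $P=4$. Suppose that $x\ge7$. By (8), the initial run of singles (possibly empty) ends in a double starting at some $p\le5$. The choice $p=2$ violates (T), since $256>240$. For $p\in\{3,4,5\}$, (7) excludes a subsequent jump, and (9) holds only if $p=5$.

The next block thus starts at $7$ with margin two. Condition (A) requires $h(7,q)\le1776$, so $q=8$. A block starting at $8$ has margin two by (7). Then (A) requires $2542.5\le h(8,q)\le3390$, so $q=10$. A block starting at $10$ would have margin three by (7), and (A) would require $h(10,q)\le4428$, which is impossible. Hence $x\in\{7,9\}$.

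Conversely, the bidding function $(0,0,1,2,3,4,4,5,6,6)$ has weights $8,65,175,369,888,1695,2952$, and higher bids have weight $4000$. It satisfies (A) and (T). Together with its truncations, it covers $x\in\{1,2,3,4,6,7,9\}$. For $x=5$, use $(0,0,1,2,3,3)$, whose weights are $8,65,175,520$, followed by $864$.

**Case $n\ge5$: two estimates.** We claim that
$$\max\{P+1,Q\}\le2\nu-2,\qquad\text{and}\qquad d_{p+2}>d_p+d_{p+1}\ \text{ for }p\le2\nu-2.\tag{10}$$

Since $r_p\le(p/(p-1))^\nu$, we have $r_{2\nu-2}\le e^{\nu/(2\nu-3)}\le e^{2/3}<2$ for $\nu\ge6$. For $\nu=4$ and $\nu=5$, this ratio is $9031/4651$ and $269297/144495$, both below $2$. So $P\le2\nu-3$. At $p=2\nu-1$,
$$\frac{h(p,p+2)}{h(p,p)}=\int_0^1(1+2s/p)^\nu ds\le\int_0^1e^{8s/7}ds<2,$$
so $Q\le2\nu-2$.

Since $r_p$ decreases, it suffices to prove the second claim at $p=2\nu-2$. There it reads
$$\Big(1+\frac1{2\nu}\Big)^{\nu+1}+\Big(1-\frac1\nu\Big)^{\nu+1}>2.$$
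For $\nu=4$, this is $9^5+6^5>2\cdot8^5$. For $\nu\ge5$, use the bounds $\ln(1+u)\ge2u/(2+u)$ for $u\ge 0$ and $-\ln(1-\frac1\nu)\le\frac12(\frac1\nu+\frac1{\nu-1})$. They show that the left side is at least
$$e^{1/2}\Big(1+\frac3{8\nu+2}\Big)+e^{-1}\Big(1-\frac1{2\nu}-\frac1{\nu-1}\Big)\ge2.016+\frac{0.588-0.644}{\nu}>2.$$

**Case $n\ge5$: necessity.** We show by induction that each block after the first is either a single starting at $p\le P$ or a double starting at $p\le\max\{P+1,Q\}$. This holds for the second block by (8), since $r_3\ge(4/3)^4>2$ implies $P\ge3$.

Given the claim so far, (9) and (10) show that the next block has margin one and starts at some $p\le2\nu$. By (8), it is a single or a double.

- If it follows a single, then $p\le P+1$, and $p\le P$ if it is itself a single.
- If it follows a double, then (J) gives $h(p,q)\ge2h(p,p)\ge2d_{p-1}$. So $p\le Q$ if it is a double, and $p\le P$ if it is a single.

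This completes the induction and gives $x\le x^*(n)$.

**Case $n\ge5$: sufficiency.** If $x\le P$, use singles after the first block; (A) and (T) then hold. If $P<x\le x^*(n)$, choose $p_0\in\{P,P+1\}$ with $S-p_0$ even. Use singles from $2$ to $p_0-1$, and doubles from $p_0$ onwards. Three kinds of deviation remain to be checked.

The lowest type of the first double does not gain by bidding one less if $r_{p_0}(1+r_{p_0+1})\ge4$. By (10),
$$r_{p_0+1}^2\ge r_{p_0+1}r_{p_0+2}>1+r_{p_0+1}.$$
So $r_{p_0}\ge r_{p_0+1}>1.6$, which suffices.

A later double starts at some $p$ with $P+2\le p\le x-1$, so $p\le Q$. Its lowest type does not gain by bidding one or two less, because
$$h(p,p+2)\ge2h(p,p)\ge3h(p-2,p).$$
The second inequality holds since $p\le2\nu$ gives $\int_0^1(1-2s/p)^\nu ds\le\int_0^1e^{-s}ds<2/3$.

Finally, the top type of a double starting at $p\ge P$ does not gain by bidding one more. By convexity and $r_{p+1},r_{p+2}<2$,
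$$h(p+2,p+2)\le\tfrac12(d_{p+1}+d_{p+2})<\tfrac32d_{p+1}<d_p+d_{p+1}.$$
All other upward deviations earn at most zero.

The bound $x^*(n)\le2n-3$ follows from (10). If $p/n\to u>0$, then $r_p\to e^{1/u}$ and $h(p,p+2)/h(p,p)\to\frac u2(e^{2/u}-1)$. Hence $P/n\to1/\ln2$ and $Q/n\to2/y$, and the latter limit is larger. $\square$

### Preliminaries for Propositions 3 and 4

Along any discretisation, $\Phi(v)-F(v/S)\to0$ uniformly in $v$. This is because the masses converge on $[\varepsilon,1-\varepsilon]$ and the total mass is one.

In either model, type $v$ can earn at least $(v/2)\Phi(\lfloor v/2\rfloor)^\nu$ by bidding $\lfloor v/2\rfloor$. So for each $\varepsilon>0$ there is a $\mu>0$, depending only on $\varepsilon$, $F$ and $n$, with the following property. For large $S$, any equilibrium bid $b$ of a type $v\ge\varepsilon S$ satisfies
$$v-b\ge\mu S,\qquad G_i(b)\ge\mu.\tag{11}$$

Also, suppose that types $p-1$ and $p$ of bidder $i$ bid $b$ and $b+g$. Their incentive constraints can be written as
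$$(p-b-1)\rho\le g\le(p-b)\rho,\qquad\text{where }\rho=1-\frac{G_i(b)}{G_i(b+g)}.\tag{12}$$

### Proof of Proposition 3

By Proposition 1, we may drop the bidder subscripts. Steps 1–3 prove necessity and the claim about randomisation, and allow mixed equilibria. Steps 4–5 prove sufficiency.

**Step 1: few types share a bid.** Let a type $v\ge\varepsilon S$ submit $b$. She does not prefer $b+1$, so $G(b+1)-G(b)\le1/(v-b)$. On the other hand, (2) gives
$$G(b+1)\ge\Psi(b+1)^\nu,\qquad G(b)\le\Psi(b+1)^{\nu-1}\,\frac{\Psi(b)+\Psi(b+1)}2.$$
Since $\Psi(b+1)^{\nu-1}\ge G(b)\ge\mu$, it follows from (11) that
$$\Psi(b+1)-\Psi(b)\le\frac2{\mu^2S}.\tag{13}$$

Fix a compact interval $I\subset(0,1)$. The types who submit $b$ are consecutive, and all but the two extreme ones submit it with certainty. Types with $v/S$ near $I$ have probability at least a constant times $1/S$. Hence there is an integer $C=C(I,F,n)$ such that, for large $S$, any bid submitted by a type with $v/S\in I$ is submitted by at most $C$ types.

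**Step 2: bids converge.** Choose any bid $b_v$ submitted by each type $v$, and let $U(v)$ be her payoff. By (3) and (13), $G(b_v)=F(v/S)^\nu+o(1)$, uniformly over $v\ge\varepsilon S$. Optimality gives
$$G(b_v)\le U(v+1)-U(v)\le G(b_{v+1}),\qquad U(0)=0.$$
Summing and letting $\varepsilon\to0$ yields $U(v)/S=\int_0^{v/S}F^\nu+o(1)$. Since $v-b_v=U(v)/G(b_v)$, we obtain $b_v/S=B(v/S)+o(1)$, uniformly over $v/S\in I$.

**Step 3: integrality.** Suppose that, for infinitely many $S$, some equilibrium has $4C+1$ consecutive non-randomising types with $v/S\in I$. We show that $2/B'(t)$ is an integer for some $t\in I$.

Let $b$ be the middle type's bid and $b+g$ the next used bid. By Step 1, all types who submit these two bids belong to the non-randomising run. They therefore form blocks $[p-c,p)$ and $[p,p+c')$, with $1\le c,c'\le C$. Pass to a subsequence on which $c$ and $c'$ are constant and $p/S\to t\in I$. With $\kappa=\nu f(t)/F(t)$, formula (2) gives
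$$G(b)=\Phi(p)^\nu\Big(1-\frac{\kappa c+o(1)}{2S}\Big),\qquad G(b+g)=\Phi(p)^\nu\Big(1+\frac{\kappa c'+o(1)}{2S}\Big).$$
By Step 2 and (4), $\kappa(p-b)/S\to B'(t)$. Hence (12) shows that $g\to B'(t)(c+c')/2$. This limit must be a positive integer.

Type $p-1$ does not prefer $b+1$, which wins with probability at least $\Phi(p)^\nu$. Type $p$ does not prefer $b+g+1$, which wins with probability at least $\Phi(p+c')^\nu$. In the limit, these two constraints give
$$B'(t)\,c/2\le1,\qquad B'(t)\,c'/2\le1.$$
So the integer $B'(t)(c+c')/2$ is either $1$ or $2$. In the first case, $2/B'(t)=c+c'$. In the second, $2/B'(t)=c=c'$. This proves the claim.

Now, if $2/B'$ is an integer throughout $(0,1)$, continuity makes it a constant $m$. Then $B(t)=2t/m$, and $m\ge3$ because $B(t)<t$. Otherwise, choose a non-degenerate $I$ on which $2/B'$ is never an integer. For large $S$, every run of $4C+1$ types with $v/S\in I$ then contains a type who randomises. These types have total probability at least
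$$\eta=\frac{|I|\min_If}{2(4C+1)}.$$

**Step 4: constructing cut-offs.** Fix $m\ge3$, and put $L=m/2$, $a=1/(L-1)$ and $\alpha=a/\nu$. We must discretise $F(t)=t^\alpha$. We first choose the distribution of bids, and then fit a distribution of values to it.

If $m$ is even, let $\epsilon_b=0$ for all $b$. If $m$ is odd, let $\epsilon_b=0$ for $b\le b_0$, and let $\epsilon_{b+1}=\min\{1,\epsilon_b+1/(b\ln b)\}$ for $b\ge b_0$. In the odd case, $\epsilon_b=1$ eventually, because the series diverges. In both cases, $b_0$ is a large integer to be chosen below. Define
$$z_0=0,\qquad z_b=Lb+\frac{1-(-1)^b\epsilon_b}4\quad(b\ge1),\qquad W(b)=\frac{h(z_b^\alpha,z_{b+1}^\alpha)}n.$$
Both $z_b$ and $W(b)$ are strictly increasing. If winning probabilities are proportional to $W$, the value that is indifferent between bids $b-1$ and $b$ is
$$\theta_b=b+\Big(\frac{W(b)}{W(b-1)}-1\Big)^{-1}.$$

Let $A_b=(z_b+z_{b+1})/2$ and $c_b=z_{b+1}-z_b$. For any fixed $r>0$, Taylor's theorem gives
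$$z_{b+1}^r-z_b^r=rc_bA_b^{r-1}\Big(1+\frac{(r-1)(r-2)c_b^2}{24A_b^2}+O(b^{-4})\Big).$$
Taking $r=n\alpha$ and $r=\alpha$, we find that
$$\ln W(b)=a\Big(\ln A_b+\gamma\frac{c_b^2}{A_b^2}\Big)+O(b^{-4}),\qquad\gamma=\frac{(n+1)\alpha-3}{24}.$$
Since $0<(n+1)\alpha\le3a\le6$, we have $-\frac18<\gamma\le\frac18$.

Put $Y=Lb+\frac14$. Then
$$A_b=Y+\tfrac L2+o(1/b),\qquad A_{b-1}=Y-\tfrac L2+o(1/b),\qquad c_b^2-c_{b-1}^2=2L(-1)^b\epsilon_b+o(1).$$
All errors here are for $b\to\infty$ and are uniform in $b_0$. Consequently,
$$\ln\frac{W(b)}{W(b-1)}=\frac{aL}{Y}\Big(1+\frac{2\gamma(-1)^b\epsilon_b+o(1)}{Y}\Big).$$
Using $1/(e^u-1)=1/u-\frac12+O(u)$ and $1/(aL)=1-1/L$, we obtain
$$\theta_b=Lb-\tfrac12+e_b+o(1),\qquad e_b=\Big(1-\frac1L\Big)\Big(\frac14-2\gamma(-1)^b\epsilon_b\Big)\in\Big[0,\frac{L-1}{2L}\Big].\tag{14}$$

Because $L-\frac{L-1}{2L}>1$, we can choose $b_0$ so that $\theta_{b+1}-\theta_b\ge1$ for all $b\ge b_0-1$. The same inequality holds for $1\le b\le b_0-2$. Indeed,
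$$\frac{W(b)}{W(b-1)}=\frac{h\big(1,(z_{b+1}/z_b)^\alpha\big)}{h\big((z_{b-1}/z_b)^\alpha,1\big)},$$
and for $1\le b\le b_0-1$ the numerator decreases in $b$ while the denominator increases.

Thus the integers $N_0=0$ and $N_b=\lceil\theta_b\rceil$ are strictly increasing. Also, $N_1=2$, since $W(1)\ge nW(0)$. By (14), $N_b=\lceil Lb\rceil$ for large $b$. When $Lb$ is not an integer, this uses the fact that $e_b$ eventually equals the positive constant $(1-1/L)(\frac14+2\gamma)$. In particular, $z_b-N_b$ is eventually constant: it is $0$ for odd $m$ and $\frac14$ for even $m$.

**Step 5: the equilibrium.** For each $\bar b\ge1$, let $S=N_{\bar b}$. For $b<\bar b$ and $N_b\le v<N_{b+1}$, let type $v$ bid $b$, and set
$$\pi^S(v)=\frac{z_{b+1}^\alpha-z_b^\alpha}{(N_{b+1}-N_b)\,z_{\bar b}^\alpha}.$$
These probabilities are positive and sum to one. Since $z_b-N_b$ is eventually constant, $S\pi^S(v)-\alpha(v/S)^{\alpha-1}\to0$ uniformly on compact subsets of $(0,1)$. So this is a discretisation of $F$.

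A bid $b$ wins with probability $W(b)/z_{\bar b}^{a}$ if $b<\bar b$, and with no more than this otherwise. Under the weights $W$, types $v\ge N_b$ weakly prefer $b$ to $b-1$, while types $v<N_b$ prefer $b-1$. Since $N_b$ increases, each type's assigned bid maximises $(v-b)W(b)$ over all bids. Bids above her value are unprofitable, so the assigned bid is a best response. $\square$

### Proof of Corollary 2

The density of $t^\alpha$ has a positive, finite limit at zero only if $\alpha=1$. In that case, $2/B'=2+2/(n-1)$, which is an integer exactly when $n\in\{2,3\}$. $\square$

### Proof of Proposition 4

Take pure equilibria $(\beta_1,\dots,\beta_n)$ along a discretisation.

**Step 1: bids spread out.** Let $v\ge\varepsilon S$ and $b=\beta_i(v)$. By (11), $b\ge1$. Some opponent $j$ uses $b-1$, since otherwise $i$ could lower her bid without reducing her chance of winning. Let $w$ be the highest type of $j$ who bids $b-1$. Then $\Phi(w+1)=\Psi_j(b)\ge G_i(b)\ge\mu$, so $w/S$ is bounded away from zero. Applying (11) again gives $\sigma:=w-b+1\ge\mu'S$, where $\mu'>0$ depends only on $\varepsilon$, $F$ and $n$.

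For $1\le r<\sigma$, type $w$ does not prefer $b+r$. Since $G_j(b+r)/G_j(b-1)\ge\Psi_i(b+r)/\Psi_i(b)$, we get
$$(\sigma-r-1)\Psi_i(b+r)\le\sigma\Psi_i(b).$$
Hence $\Psi_i(b+r)-\Psi_i(b)\le(r+1)/\sigma$, a bound that is trivial for $r\ge\sigma$. It follows that, for all $v'\ge v\ge\varepsilon S$,
$$\Phi(v'+1)-\Phi(v)\le\frac{2\,(\beta_i(v')-\beta_i(v)+1)}{\mu'S}.\tag{15}$$

**Step 2: bids converge.** By Helly's selection theorem, we may assume that $\beta_i(\lfloor tS\rfloor)/S\to B_i(t)$ for every $i$ and $t\in(0,1)$. By (15), each $B_i$ is strictly increasing. The limiting bid distributions are therefore atomless, so the rescaled bid distribution functions converge uniformly. The incentive constraints pass to the limit. Thus $(B_1,\dots,B_n)$ is an equilibrium of the continuous auction. This is so under any tie-breaking rule, since every bid ties with probability zero.

We now use a result of Chawla and Hartline (2013): with i.i.d. values from a continuous distribution with bounded support, the continuous first-price auction with fair tie-breaking has, up to null sets, only the symmetric equilibrium. Hence $B_i=B$ almost everywhere. By monotonicity and the continuity of $B$, equality holds throughout $(0,1)$, and convergence is uniform on compact subsets.

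**Step 3: rationality.** Fix a compact interval $I\subset(0,1)$. By (15), there is a constant $C$ such that at most $C$ types of any bidder with $v/S$ near $I$ share a bid.

Let $J\subset I$ be any non-degenerate closed interval. Over $v/S\in J$, the function $\beta_1$ increases at least $|J|S/C-O(1)$ times. Its total increase is at most $|J|S\max_IB'+o(S)$. So for large $S$ there are types $p-1$ and $p$, with $p/S\in J$, who bid $b$ and $b+g$ with
$$1\le g\le C':=1+C\max_IB'.$$
Pass to a subsequence on which $p/S\to t\in J$.

Since $B$ is strictly increasing, $\Psi_j(b)\to F(t)$ for each $j$. Moreover, any opposing type $w$ who bids in $[b,b+g)$ satisfies $w/S\to t$. The number $k$ of these types, summed over the opponents, is therefore at most $\nu CC'$. We may take $g$ and $k$ to be constant. In (12), we then have $S\rho\to kf(t)/F(t)$ and $(p-b)/S\to t-B(t)$. By (4), this gives $g=kB'(t)/\nu$.

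Thus every such $J$ contains a point at which $B'$ belongs to the finite set
$$\{\nu g/k:\ g,k\in\mathbb N,\ 1\le g\le C',\ 1\le k\le\nu CC'\},$$
which does not depend on $J$. By continuity, $B'$ is a rational constant on $I$. Since $I$ was arbitrary, $B(t)=\lambda t$ for a rational $\lambda\in(0,1)$. Hence $F(t)=t^{\lambda/(\nu(1-\lambda))}$. $\square$

### Proof of Proposition 5

For $b=1,\dots,x$, we construct cut-offs $N_j(b)=b+y_j(b)$, where the $y_j(b)$ are positive integers. The cut-off $N_j(b)$ will be the lowest type of bidder $j$ who bids at least $b$. Start with $y_j(1)=1$ for all $j$. Writing $K=\max_jy_j(b)$, we maintain two properties:

- **(a)** every $y_j(b)$ equals $K-1$ or $K$;
- **(b)** either $K=1$, or $\big(1+\frac1{b+K-1}\big)^\nu<1+\frac1{K-1}$.

**The step from $b$ to $b+1\le x$.** Write $y_j=y_j(b)$, and relabel the bidders so that $y_1\le\dots\le y_n$. For a trial vector $y'$, let
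$$R_j=\prod_{l\ne j}\frac{b+1+y_l'}{b+y_l}.$$
This does not depend on $y_j'$. Among bidders with the same $y_j'$, it is non-decreasing in $j$.

Start from $y'=(1,\dots,1)$ and visit the bidders in the cyclic order $1,\dots,n,1,\dots$. On visiting $j$, raise $y_j'$ by one if $R_j<1+1/y_j'$, and stop otherwise. The procedure stops, since otherwise the $R_j$ would grow without bound. Suppose that it stops at bidder $i$, with $y_i'=k$. Then $y_j'=k+1$ for $j<i$, and $y_j'=k$ for $j\ge i$. Set $y_j(b+1)=y_j'$, so that (a) holds at $b+1$.

**The cut-offs do not fall.** If $k\le K-2$, then $y_j'\le K-1\le y_j$ for all $j$. By (b),
$$R_i\le\Big(1+\frac1{b+K-1}\Big)^\nu<1+\frac1k,$$
contrary to the stopping rule. So $k\ge K-1$, and $N_j(b+1)\ge b+K\ge N_j(b)$ for all $j$.

**Property (b) persists.** Let $K'=\max_jy_j'$, and suppose that $K'\ge2$. We need
$$\Big(1+\frac1{b+K'}\Big)^\nu<1+\frac1{K'-1}.\tag{16}$$
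If $K'\le K$, this follows from (b) and $K'\ge K-1$. If $K'>K$, then $y_j'\ge K\ge y_j$ for all $j$. The last bidder $l$ to be raised therefore satisfies
$$\Big(1+\frac1{b+K}\Big)^\nu\le R_l<1+\frac1{K'-1},$$
which again gives (16).

**The incentive constraints hold.** We claim that, for all $j$,
$$1+\frac1{y_j'}\le R_j\le1+\frac1{y_j'-1},\tag{17}$$
where the upper bound is void if $y_j'=1$.

If $i=1$, then $R_j\ge R_1\ge1+1/k$ for all $j$. If also $k>1$, bidder $n$ was raised last, so $R_j\le R_n<1+1/(k-1)$. This proves (17) in that case.

If $i>1$, then
$$R_j\le R_{i-1}<1+\frac1k\quad(j<i),\qquad R_j\ge R_i\ge1+\frac1k\quad(j\ge i).$$
This gives one of the two bounds for each bidder. For the other, note that $K'=k+1$. Bernoulli's inequality and (16) give $(n-2)k<b+1$. Since $b+1\le(n-2)(n-5)/2$, we get $2k\le n-6$, and therefore $b+1>2k(k+2)$. By (a) at $b$ and $b+1$, any two of the $R_j$ differ by a factor of at most
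$$\frac{b+2}{b+1}\cdot\frac{b+3}{b+2}=1+\frac2{b+1}<\frac{(k+1)^2}{k(k+2)}.$$
For $j<i$, comparison with $R_i$ gives $R_j\ge(k+2)/(k+1)$. For $j\ge i$ and $k>1$, the factor is less than $k^2/(k^2-1)$, so comparison with $R_{i-1}$ gives $R_j\le k/(k-1)$. This proves (17).

**The equilibrium.** Let types $0$ and $1$ bid $0$, which is optimal for them. Let type $v\ge2$ of bidder $j$ bid
$$\beta_j(v)=\max\{b:N_j(b)\le v\},$$
and put $W_j(b)=\prod_{l\ne j}N_l(b)$. For $1\le b<v$, condition (17) says that $(v-b)W_j(b)$ weakly rises from $b$ to $b+1$ if $v\ge N_j(b+1)$, and weakly falls otherwise. Since the cut-offs are non-decreasing, $\beta_j(v)$ maximises this expression over $1\le b\le v$.

For $b\ge1$, the true probability of winning is
$$G_j(b)=S^{-\nu}\prod_{l\ne j}\min\{N_l(b),S\}\le S^{-\nu}W_j(b).$$
If $j$ uses $b$, then $N_j(b)\le x$. By (a), $N_l(b)\le S$ for every $l$, so equality holds at that bid. Bidding $0$ or more than $v$ earns at most zero. Hence every type plays a best response. $\square$
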